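# Safe Edge Release and Square-Root Dispersion in Range-Only Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a tightly packed planar swarm of $n$ anonymous, oblivious agents can spread if it must never disconnect. Each agent senses only the exact distances to agents within range $V$, and every synchronous jump has a uniformly random direction. The known rule for this model keeps every visibility edge, so such a swarm never exceeds diameter $V$. We show that the answer is $Vn^{1/2+o(1)}$ when agents know $n$ and may draw random jump lengths of at most $V$. Safety rests on a packing argument: many suitably spaced ranges prove that two nearby agents have frozen each other forever. Our rule preserves connectivity for every outcome of the directions, from every start that is connected with a prescribed margin to spare. For a fixed relative margin and large $n$, it expands every start of diameter at most $cV/\log^4 n$ to diameter $\Omega(V\sqrt n/\log^{5/2}n)$, in polynomial time and with probability at least $1-1/n$. Conversely, with the same probability, a connectivity-preserving controller with random directions and jumps of at most $V$ gains only $O(V\sqrt n\log^{3/2}n)$ in diameter, even if it knows all positions. The construction is asymptotic, and its constants are far from practical.

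## I. Introduction

A swarm released from one spot can cover a large region only by giving up most of its visibility edges. An agent with bearings can see which edges have a detour. An agent that receives only an unlabeled list of distances has much less to go on. It cannot choose where it lands, and any neighbor on which it relies may jump away in the same round.

Barel [1] studies dispersion in this model. There, an agent whose farthest visible neighbor is at distance $d$ jumps $(V-d)/2$ in a random direction. This keeps every edge, so a swarm whose agents initially all see one another has diameter at most $V$ forever. That paper argues informally that ranges cannot certify an edge as redundant, and it leaves the safe release of edges open.

We ask the quantitative question behind that problem: *if only connectivity has to be kept, what diameter can a range-only swarm reach?* Connectivity itself allows $(n-1)V$. Our contributions are the following.

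- We give a range-only safety filter that permits edges to be lost. For any $0<\rho\le V/7$, it keeps connected every swarm that starts connected at range $V-3\rho$, whatever directions are drawn (Theorem 1).
- We give an oblivious rule that obeys the filter and uses $n$ and random jump lengths. For large $n$, with high probability, it expands every start of diameter at most $c\rho/\log^4n$ to diameter $\Omega(\rho\sqrt n/\log^{5/2}n)$ (Theorem 2).
- We prove that the exponent $1/2$ is optimal for random-direction jumps of length at most $V$, even under central control (Theorem 3).
- We show that some edges can be released with no initial margin, and we give a necessary condition for doing so (Propositions 1 and 2).

Safety and progress have different status. The safety results are deterministic. Only the amount of spreading is probabilistic: an unlucky run may stall, but it cannot disconnect.

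## II. Related Work

The policy of never losing a neighbor goes back to Ando et al. [2], and [1] gives its range-only form. Manor et al. [3] drop redundant edges using the relative neighborhood graph, which their agents compute from relative positions. Ludwig and Gini [5] study dispersion by signal strength, without bearings, in simulation. We know of no earlier rule in the model of [1] that provably keeps connectivity while expanding a mutually visible swarm beyond diameter $V$.

Several of our tools have precedents. Releasing walkers one at a time and letting them settle is internal diffusion-limited aggregation [6]. Cooper et al. [7] observe that very lazy particles move essentially one at a time. They also bound the duration of a dispersion process on the planar grid by counting pairwise meetings, and Theorem 3 is a potential-function version of that idea. Neither work imposes connectivity on agents that must act from anonymous ranges.

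Storing the state of oblivious robots in fine details of their positions is also known; see Di Luna et al. [8], whose robots observe positions and choose destinations. Lemma 3 uses the path counting familiar from growth models [9]. Proposition 2 is an indistinguishability argument of the kind used for edge deletion in anonymous networks [4].

The new ingredients are a certificate, read from ranges alone, that some nearby agent will never move again, and a growth process that keeps supplying such certificates.

## III. Model and Motion Rule

Agent $i\in\{1,\dots,n\}$ has position $p_i(t)\in\mathbb R^2$. Its *view* is the multiset of its distances to the other agents within distance $V$. The elements of the view are its *ranges*. A *rule* assigns to each view a probability law for the jump length $r_i(t)\ge0$. All agents sample independently and update simultaneously:
$$p_i(t+1)=p_i(t)+r_i(t)U_i(t),\tag{1}$$
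where the $U_i(t)$ are fresh independent uniform unit vectors.

Sensing and motion are as in [1]. Unlike the particular rule studied there, ours randomizes the jump length and has parameters that depend on $n$.

A configuration is *$r$-connected* if the graph joining agents at distance at most $r$ is connected. *Connected* means $V$-connected. We write $\operatorname{diam}(t)$ for the largest distance between two agents.

### A. The Safety Filter

Fix lengths $0\le\varepsilon<\delta\le w\le\rho\le V/7$ and an integer
$$K>16\rho w/\delta^2.\tag{2}$$

**Definition 1.** An agent is an *anchor* if it has a range in $(\varepsilon,\delta]$. An agent is *cleared* if it is not an anchor and at least one of the following holds:

- **(A)** Some interval of length $w$ inside $[0,\rho]$ contains $K$ of its ranges that differ pairwise by more than $\varepsilon$.
- **(B)** All its ranges are at most $\rho$.

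A motion *obeys the filter* if only cleared agents move, each by at most $\rho$ per round.

### B. The Dispersion Rule

Given $\rho$ and $n$, put
$$\kappa=16^{-26}/900,\qquad L=\lceil7\kappa^{-1}\ln n\rceil,\qquad b=600L.$$
For the rule and its analysis, lengths are measured in units of $\rho/b$, so that $\rho=b$. Set
$$w=2,\quad \ell=6000b,\quad \delta=\frac1{10\ell},\quad K=\frac{33b}{\delta^2},\quad M=2K,\quad \varepsilon=\frac1{10^4M}.$$
Then (2) holds and $M=\Theta(\log^3n)$. We also use
$$\eta=n^{-9},\qquad\gamma=n^{-36},\qquad\sigma=n^{-46},\qquad q=n^{-41}.$$
Let
$$Z=(\delta,40]\cap\bigcup_{j\ge0}[j\sigma,(j+\gamma)\sigma].$$
This set has measure at most $40\gamma$. An agent is *marked* if it has a range in $Z$.

There are three kinds of *long jump*:

- a *step*, whose displacement is uniform in the disk of radius $2$;
- a *hop*, whose displacement is uniform in the annulus with radii $8$ and $9$;
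- a *throw*, whose displacement is uniform in the disk of radius $9$.

A *jitter* is a jump of length $\sigma$. All these jumps have the form (1).

Let $a$ be the agent's smallest range, let $k$ be the number of its ranges that are at most $10$, and let $f$ be the largest of those $k$ ranges. The agent executes the first applicable line.

1. If it is marked, is not cleared, or has no ranges, stay.
2. If $a\le\eta$, jump uniformly in the disk of radius $\varepsilon/4$.
3. If $a\le\delta$, stay, except that an agent with at least $M$ ranges in $[0,\delta]$ hops with probability $q$.
4. If $a>30$, jitter.
5. If $a>4$, step.
6. If $k\ge M$, hop.
7. If $f\le1$, jitter.
8. Otherwise, throw.

By line 1, the rule obeys the filter.

### C. Design Rationale

In [1], two agents at distance exactly $V$ immobilize each other. Any set of distances can play this role, because both ends of an edge measure the same number. We use $(\varepsilon,\delta]$, which a large crowd cannot avoid, to create anchors. We use $Z$, which long jumps almost never hit, to let an oblivious agent record that it has settled.

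The initial cluster slowly emits agents (line 3). They found small, well-separated islands (line 4) and fill them (lines 7 and 8). A full island supplies certificate (A) to every agent near it. Later agents hop over it (line 6), so it neither traps them nor grows further.

## IV. Safety and Structural Guarantees

**Lemma 1 (Anchor certificate).** Under the filter, an anchor never moves again. An agent satisfying (A) has an anchor within distance $\rho$.

*Proof.* Two agents at a distance in $(\varepsilon,\delta]$ are both anchors. Neither moves, so their distance is unchanged, and the first claim follows by induction.

The $K$ agents in (A) lie within $\rho$ of the observer. By the triangle inequality they are pairwise more than $\varepsilon$ apart. Suppose they were pairwise more than $\delta$ apart. The disks of radius $\delta/2$ around them would be disjoint. They would lie in an annulus, possibly a disk, of width at most $2w$ and mean radius at most $\rho$. Hence $K\pi\delta^2/4\le4\pi\rho w$, contradicting (2). So two of them are anchors. ∎

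**Theorem 1 (Connectivity).** Suppose the initial configuration is $(V-3\rho)$-connected and the motion obeys the filter. Then every later configuration is $(V-\rho)$-connected, for every choice of directions.

*Proof.* We use strong induction on $t$. Let $t_0\le t$ be the last time at which the configuration is $(V-3\rho)$-connected.

Suppose agent $i$ satisfies (B) at a time $s\in[t_0,t)$. No agent is then at a distance in $(\rho,V]$ from $i$, and an edge of length at most $V-\rho$ cannot cross this gap. By the induction hypothesis, all agents are within $\rho$ of $i$. Thus
$$\operatorname{diam}(s+1)\le4\rho\le V-3\rho,$$
contradicting the choice of $t_0$. Every move during $[t_0,t)$ therefore uses (A).

Suppose $i$ moves at times $s_1<\dots<s_h$ in this interval. By Lemma 1, choose an anchor position $z_j$ within $\rho$ of $p_i(s_j)$. These anchors are still in place at time $t$, and
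$$\|p_i(t_0)-z_1\|\le\rho,\qquad\|z_j-z_{j+1}\|\le3\rho,\qquad\|z_h-p_i(t)\|\le2\rho.$$
Call the anchor at $z_1$ the representative of $i$. An agent that has not moved represents itself.

At time $t$, each agent is joined to its representative by edges of length at most $3\rho\le V-\rho$. If two agents were within $V-3\rho$ at time $t_0$, their representatives are within $V-\rho$. Connectivity at time $t_0$ now gives the claim. ∎

The margin $3\rho$ can be as small as desired. The next two statements concern rules that must be safe with no margin.

**Proposition 1 (Release without a margin).** There is a rule with deterministic jump lengths, independent of $n$, that preserves connectivity from every connected configuration for all directions, and that loses an edge with positive probability from some configuration.

*Proof.* Write an agent's ranges as $a_1\le a_2\le\cdots$, with largest range $d$. Call the agent *exceptional* if it has at least three ranges and
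$$3a_1<a_2,\qquad3a_2<a_3,\qquad d+2a_2\le V.$$
Exceptional agents jump $V/2-a_2$. All others are *ordinary* and jump $(V-d)/2$, so edges between ordinary agents survive.

For exceptional $i$, let $g(i)$ be the agent at range $a_2$. Its distances to $i$ and to the nearest neighbor of $i$ lie in $(2a_2/3,4a_2/3)$. All its other distances exceed $2a_2$. Hence $g(i)$ is ordinary. Its edge to $i$ survives because $a_2+(V/2-a_2)+V/2=V$. For ordinary $i$, put $g(i)=i$.

Consider an edge $ij$ of length $d_{ij}$. The agents $g(i)$ and $g(j)$ lie within $(V-d_{ij})/2$ of $i$ and $j$, respectively. They are therefore the same agent or are joined by an edge, which survives. Thus $i$ and $j$ remain connected.

Finally, place four agents on a line at $0$, $0.001V$, $0.01V$ and $0.9V$. The first jumps $0.49V$, and with positive probability it loses its edge to the last. ∎

Ranges can thus certify redundancy. This does not affect the formal results of [1], which concern keeping every edge. The opportunities for release without a margin are limited, however.

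**Proposition 2 (Necessary condition).** Suppose a rule almost surely preserves connectivity from every connected configuration of $n$ agents. Consider a view with between $2$ and $n/2$ ranges, whose largest range is $d$ and whose other ranges all exceed $V-d$. At this view the jump length is almost surely at most $(V-d)/2$.

*Proof.* Put agents $i$ and $j$ at $0$ and $d$ on a line. For each other range $z$, put agents at $-z$ and $d+z$. Attach any remaining agents in a chain with spacing $V$ beyond the leftmost one. This configuration is connected, both $i$ and $j$ have the given view, and $ij$ is the only edge between the two sides.

Suppose both jump more than $(V-d)/2$. If the left side moves left and the right side moves right, the swarm disconnects. The same holds for all sufficiently close directions, and these have positive probability. ∎

## V. Stochastic Dispersion

**Theorem 2 (Square-root dispersion).** There are absolute constants $c>0$ and $n_0$ such that the following holds for $0<\rho\le V/7$ and $n\ge n_0$. Run the rule of Section III-B from any configuration with $\operatorname{diam}(0)\le c\rho/\ln^4n$. The swarm is connected at all times, for every outcome. With probability at least $1-1/n$,
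$$\operatorname{diam}(t)\ge\frac{c\rho\sqrt n}{\ln^{5/2}n}\qquad\text{for all }t\ge n^{43}.$$

We first analyze a sequential process without marks, jitters or the filter. We then show that the swarm follows it. Throughout, $n$ is large and lengths are in the units of Section III-B.

### A. The Sequential Process

Start with a *depot* of $n$ agents of diameter at most $\varepsilon$, and let $o$ be one of their initial positions. A total of $\lfloor n/2\rfloor$ agents leave, one at a time. The choice of the next agent may depend on the past and on auxiliary randomness, but not on future jumps.

The departing agent, called the *walker*, first hops. After each landing it proceeds as follows.

- If $a>30$, it settles as the *seed* of a new *island*.
- If $a\le\delta$, or if $a\le4$, $k<M$ and $f\le1$, it settles and joins the nearest group.
- Otherwise it steps, hops or throws according to lines 5, 6 and 8.

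Here a *group* is an island or the depot. A group is *full* if it has at least $M$ members. The depot is always full.

Give an island member *depth* $0$ if it is within distance $1$ of all earlier members. In particular, the seed has depth $0$. Any other member has depth one more than its nearest earlier member. We abort the process if depth $\ell$ occurs.

For an island $I$, define
$$C(I)=\{x:\operatorname{dist}(x,I)\le\delta\}\cup\{x:\|x-y\|\le1\text{ for all }y\in I\}.$$

**Lemma 2 (Geometry).** Until the process is aborted, the following hold.

1. Every group has diameter at most $1.2$, and distinct groups are more than $27$ apart.
2. No walker joins the depot, and no island exceeds $M$ members.
3. A walker joins an existing island $I$ only by a throw from within distance $4$ of $I$. Each such throw ends in settling with probability at least $1/900$.
4. Given the past and that such a throw ends in settling, the new member is uniform on $C(I)$. This law has density less than $4$ and is supported within distance $2$ of the seed.

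*Proof.* We argue by induction over the jumps. Suppose item 1 holds and the walker has $a\le4$. Its nearest group then lies entirely within distance $5.2$, and every other group is more than $23$ away. So $k$ is the size of the nearest group and $f$ is the distance to its farthest member.

A hop from such a position, or from the depot, lands more than $2$ from every agent. So does a step, which starts with $a>4$. Neither can end in joining a group. A throw starts near an island $I$ that is not full. It lands within $13$ of $I$ and more than $14$ from all other groups. It therefore ends in settling exactly when it lands in $C(I)$. This proves item 2 and the first part of item 3.

Members of depth $0$ are pairwise within distance $1$. A member of positive depth is within $\delta$ of its nearest earlier member, and hence within $\ell\delta=0.1$ of a member of depth $0$. So an island has diameter at most $1.2$ and lies within $1.1$ of its seed. Each seed is more than $30$ from earlier seeds and from the remaining depot. This preserves item 1.

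By Jung's theorem, a planar set of diameter at most $1$ lies in a disk of radius $1/\sqrt3$. Thus $I$ lies in a disk of radius $1/\sqrt3+0.1<0.7$, and $C(I)$ contains the concentric disk of radius $0.3$. Moreover, $C(I)$ lies within $2$ of the seed and within $6.2$ of the thrower, so it is contained in the landing disk. The remaining claims follow from $(0.3/9)^2=1/900$ and $1/(0.09\pi)<4$. ∎

### B. Islands Stay Small and Supply Certificates

**Lemma 3 (Island growth).** With probability $1-O(n^{-2})$, the process is never aborted and every full island has the following property. From every point within distance $b$ of its seed, some $K$ of the distances to its members differ pairwise by more than $2\varepsilon$.

*Proof.* Fix an island by its order of creation, and number its members by arrival. By Lemma 2, each new member lies within $\delta$ of a specified earlier member with conditional probability at most $(\delta/0.3)^2\le12\delta^2$.

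Depth $\ell$ requires $\ell+1$ members, in order of arrival, each within $\delta$ of the preceding one. Since $M\delta^2=66b$, this has probability at most
$$\binom M{\ell+1}(12\delta^2)^\ell\le M\left(\frac{792e\,b}{\ell}\right)^{\ell}\le Me^{-\ell}.\tag{3}$$

Next, condition on the history up to the creation of the seed, and fix a point $x$. Call a member *repeated* if its distance to $x$ is within $4\varepsilon$ of that of an earlier member.

A circle meets a disk of radius $2$ in length at most $4\pi$. An annulus of width $8\varepsilon$ therefore meets it in area at most $32\pi\varepsilon$. By Lemma 2, each member is repeated with conditional probability at most $128\pi M\varepsilon<1/16$. The probability of at least $M/2$ repeated members is thus at most
$$2^M16^{-M/2}=2^{-M}.\tag{4}$$
Outside this event, a full island has $K=M/2$ members whose distances to $x$ differ pairwise by more than $4\varepsilon$.

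Apply (4) to an $\varepsilon$-net of the disk of radius $b$ about the seed. Such a net needs only $O(b^2/\varepsilon^2)$ points, and moving $x$ by $\varepsilon$ changes a difference of distances by at most $2\varepsilon$. A union bound over the net and over at most $n$ islands, using (3) and (4), completes the proof. ∎

### C. Walkers Stay Near Full Groups

**Lemma 4 (Walker paths).** Put $R=250L$. With probability $1-O(n^{-2})$, the process makes at most $n^5$ jumps, and every position of every walker is within $R$ of $o$ or within $R$ of all members of an already full island.

*Proof.* Every landing is within $32$ of a stationary agent. By induction over the walkers, no walker gets farther than $32n$ from its starting point. Its position is a martingale, and each jump has conditional mean squared length at least $2$. Optional stopping at bounded times, followed by monotone convergence, bounds its expected number of jumps by $(32n)^2/2$. The expected total is $O(n^3)$, and Markov's inequality gives the first claim.

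Call a position *good* if the walker settles there or is within $4$ of a full group. Suppose $4<a\le30$. Consider the disk of radius $1/2$ centered at distance $3/2$ from the walker, toward its nearest neighbor. A step lands in this disk with probability $1/16$, and then $a$ decreases by at least $1$.

After at most $26$ such steps we have $a\le4$. The position is then good, or the next jump is a throw that settles with probability at least $1/900$. From any position, the walker therefore reaches a good one within $27$ jumps with probability at least $\kappa$.

It follows that a given landing begins a run of $27L+1$ landings that are not good with probability at most $(1-\kappa)^L\le n^{-7}$. Except with probability $n^{-2}$, no such run begins among the first $n^5$ landings.

Each walker starts at the depot. It is therefore always at most $27L+1$ jumps from a position within $4$ of a full group. Since $9(27L+1)+5.2\le R$, the second claim follows. ∎

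### D. Proof of Theorem 2

Choose $c$ so small that $\operatorname{diam}(0)\le\varepsilon/2$. This is possible because $\varepsilon/b=\Theta(\log^{-4}n)$. Theorem 1 gives connectivity.

In round $0$, some agents may execute line 2. Unless an agent hops, the resulting configuration has diameter at most $\varepsilon$. We take it as the depot. Its agents are neither anchors nor marked.

Call each of the following an *accident*.

- **(E1)** Two agents are within $\eta$ just after round $0$.
- **(E2)** A depot agent hops in round $0$, or while a walker is still jumping or jittering, or together with another depot agent.
- **(E3)** A long jump lands at a point whose distance to some other agent lies in $Z$ or within $2\eta$ of one of $0,\delta,1,4,10,30$.
- **(E4)** An agent remains unmarked after $J=n^{37}$ consecutive jitters.
- **(E5)** A jitter gives the moving agent two ranges in $Z$ at once.
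- **(E6)** The wait for the next departure exceeds $n/q$ rounds.

Couple the swarm with the sequential process by using the same departing agents and the same long-jump vectors. Stop the coupling after $\lfloor n/2\rfloor$ walkers have settled, at the first accident, or when a conclusion of Lemma 3 or 4 fails. If it stops early, continue the sequential process with fresh randomness. We verify three claims by induction while the coupling lasts.

*The two processes make the same decisions.* Suppose every settled agent is within $\eta$ of its sequential position. Since (E3) has not occurred, the walker lands unmarked, and all its threshold comparisons agree with the sequential ones.

If it settles with $a\le\delta$, it stays by line 1 or 3. It continues to stay, because its nearest range remains in $(\eta,\delta]$ and its island has at most $M$ members.

If it settles otherwise, it jitters by line 4 or 7. It becomes marked after moving at most $J\sigma=\eta$, so none of its threshold comparisons changes meanwhile. It and its partner at a distance in $Z$ then stay forever by line 1. In both cases, all stationary agents remain more than $\eta$ apart.

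*The filter blocks neither the walker nor the depot.* Depot agents and unsettled walkers are not anchors. While no island is full, Lemma 4 places all agents within $R+1$ of $o$. Since $2R+2\le b$, certificate (B) holds.

The first island to become full lies within $R+1$ of $o$. From then on, Lemma 4 places the walker, and each depot agent, within $2R+2\le b$ of all members of some full island. The corresponding ranges fit in an interval of length $2$ inside $[0,b]$. By Lemma 3, some $K$ of them differ pairwise by more than $2\varepsilon-2\eta>\varepsilon$. Thus (A) holds.

*Another departure is always possible.* Since (E5) has not occurred, each settler marks at most one depot agent. Before the last required departure, fewer than $n/2$ agents have left and fewer than $n/2$ depot agents are marked. Some depot agent is therefore unmarked. It has at least $M$ ranges in $[0,\delta]$, so it hops with probability $q$ in each round.

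The Appendix shows that the coupling ends in an accident with probability $O(n^{-2})$. Together with Lemmas 3 and 4, this shows that, with probability at least $1-1/n$, all $\lfloor n/2\rfloor$ walkers settle within
$$1+n^5+\frac n2\left(J+\frac nq\right)\le n^{43}$$
rounds.

They occupy at least $\lfloor n/2\rfloor/M$ islands. The seeds are pairwise more than $29$ apart. They are marked, so they never move again, whatever happens later. Disks of radius $14$ about the seeds are disjoint and lie in a disk of radius $\operatorname{diam}(t)+14$. Hence
$$\operatorname{diam}(t)\ge14\left(\sqrt{\lfloor n/2\rfloor/M}-1\right).$$
One unit equals $\rho/b$, where $b=\Theta(\log n)$, and $M=\Theta(\log^3n)$. The theorem follows. ∎

## VI. Optimality of the Exponent

In this section, the jump lengths may be chosen by a central controller that knows all positions and the entire past. Only the directions remain uncontrolled.

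**Theorem 3 (Upper bound).** Let $n\ge2$. Suppose the motion has the form (1), with lengths $r_i(t)\le V$ chosen before the round's directions are drawn. Suppose also that the swarm is almost surely connected at all times. Then, for an absolute constant $C$, with probability at least $1-1/n$,
$$\sup_t\operatorname{diam}(t)\le\operatorname{diam}(0)+CV\sqrt n\,\ln^{3/2}n.$$

*Proof.* Normalize $V=1$, and let $\mathcal F_t$ contain the history and the round-$t$ lengths. The function $\phi(x)=\ln(1+\|x\|^2)$ has Laplacian $4/(1+\|x\|^2)^2$. For a uniform unit vector $U$, the divergence theorem gives
$$\mathbb E\,\phi(x+rU)-\phi(x)=\int_0^r\frac1{2\pi s}\int_{\|y-x\|\le s}\Delta\phi(y)\,dy\,ds.\tag{5}$$
This is always nonnegative. It is at least $r^2/25$ when $\|x\|\le1$ and $r\le1$.

Fix $i$ and put $\Phi_t=\sum_{j\ne i}\phi(p_i(t)-p_j(t))$. Connectivity gives $0\le\Phi_t\le2n\ln n$, and it gives $i$ a neighbor within distance $1$. Apply (5) to each term, first for $U_j(t)$ and then for $U_i(t)$. We obtain
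$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\ge r_i(t)^2/25.$$
Consequently, for every stopping time $\tau$, on $\{\tau<\infty\}$,
$$\mathbb E\Big[\sum_{t\ge\tau}r_i(t)^2\,\Big|\,\mathcal F_\tau\Big]\le B:=50n\ln n.\tag{6}$$

Let $\tau_0=0$. Let $\tau_{h+1}$ be the first time after $\tau_h$ at which agent $i$ is at distance at least $2\sqrt B$ from $p_i(\tau_h)$. The position $p_i$ is a martingale, so (6) and Doob's maximal inequality give $\Pr(\tau_h<\infty)\le4^{-h}$.

If $\tau_h=\infty$, the agent stays within $h(2\sqrt B+1)$ of its start. Take $h=\lceil\log_2n\rceil$ and apply a union bound over the agents. ∎

Combining Theorem 3 with Theorem 2 for $\rho=V/7$ answers our question.

**Corollary 1.** Consider anonymous oblivious range-only rules that may depend on $n$, use random jump lengths of at most $V$, and almost surely keep an initially coincident swarm connected. The largest diameter that such a rule reaches with probability at least $1/2$ is $Vn^{1/2+o(1)}$. The same holds for central controllers with uniformly random directions and the same bound on jump length.

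## VII. Discussion and Limitations

### A. Interpretation

Up to logarithmic factors, memory, identifiers, communication and knowledge of positions do not increase the attainable diameter, as long as they cannot influence directions. The gap between $\sqrt n$ and the linear diameter allowed by connectivity comes from the inability to steer. The constant diameter in [1] comes from the choice to keep every edge.

### B. Scope

The constants and the running time are very large, and we report no simulations. The marks use range differences that are inverse-polynomial in $n$. They affect only progress, but the filter also requires both ends of an edge to agree on whether its length lies in $(\varepsilon,\delta]$. We do not treat noise, asynchrony or collisions.

### C. Open Questions

Theorem 1 covers every start with a margin, whereas Theorem 2 needs a tight start. A dense cloud whose diameter is a constant fraction of $V$ may consist entirely of anchors, and then it does not move. Dispersing such clouds is open, as are removing the dependence on $n$ and closing the logarithmic gap.

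We also do not know whether a rule that is safe from every connected configuration can make the typical diameter of a tight start grow with $n$. Proposition 2 is an obstacle to such a rule, but it does not prove impossibility.

## VIII. Conclusion

Anonymous ranges suffice to release visibility edges safely, because a crowded view can prove that a permanently frozen agent is nearby. Oblivious agents that know $n$ and randomize their jump lengths can build such crowds as they advance. From a sufficiently tight start they reach diameter $Vn^{1/2-o(1)}$ with high probability and with no risk of disconnection. For random-direction jumps of at most $V$, this exponent cannot be improved.

## Appendix: Probability of an Accident

All estimates apply up to the end of the coupling in Section V-D. In particular, there are at most $n^5$ long jumps. Given the past, each long jump has density at most $1$ and length at most $9$.

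**(E1).** A pair that stays put in round $0$ was already more than $\eta$ apart. If one of its agents executes line 2, the pair ends within $\eta$ with probability at most $16\eta^2/\varepsilon^2$. The sum over all pairs is $O(n^{-2})$.

**(E2).** Round $0$ and the rounds in which a walker moves number at most $1+n^5+nJ/2\le n^{38}$. In each of them, an unwanted departure has conditional probability at most $nq$. For a departure round, this follows by conditioning on the smallest index of a departing agent. The total is at most $n^{39}q=n^{-2}$.

**(E3).** For one other agent, the forbidden distances form a set of measure $O(\eta)$ in $[0,40]$. The forbidden landing points therefore have area $O(\eta)$. Summing over agents and long jumps gives $O(n^6\eta)=O(n^{-3})$.

**(E4).** During jittering, the nearest range $a$ lies in $(\delta+\eta,33)$. The interval $[a-\sigma,a+\sigma]$ thus contains a component of $Z$ of length $\gamma\sigma$.

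As the jitter angle runs from $0$ to $\pi$, measured from the direction of the nearest neighbor, the new distance to that neighbor traverses $[a-\sigma,a+\sigma]$. It is $\sigma$-Lipschitz in the angle. Each jitter therefore produces a mark with probability at least $\gamma/\pi$. The total failure probability is at most $ne^{-J\gamma/\pi}=ne^{-n/\pi}$.

**(E5).** Fix a long jump and two stationary positions $p,p'$, so that $\|p-p'\|>\eta$. The landing point is within $2\eta$ of the line through them with probability $O(\eta)$. Otherwise, all subsequent jitter positions are at least $\eta$ from that line.

On each side of the line, the map $y\mapsto(\|y-p\|,\|y-p'\|)$ is injective. At distance $h\ge\eta$ from the line, and with both coordinates at most $40$, its Jacobian has absolute value
$$\frac{h\,\|p-p'\|}{\|y-p\|\,\|y-p'\|}\ge\frac{\eta^2}{1600}.$$
The set of such points with both coordinates in $Z$ therefore has area $O(\gamma^2/\eta^2)$.

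Sample the $J$ potential jitter vectors in advance, independently of the long jump. Each potential jitter position is an independent translate of the landing point, so it has density at most $1$. A double mark with $p$ and $p'$ thus has probability
$$O(\eta+J\gamma^2/\eta^2)=O(\eta).$$
Summing over pairs and long jumps gives $O(n^7\eta)=O(n^{-2})$.

**(E6).** In each waiting round, a departure occurs with probability at least $q$. The total failure probability is at most $ne^{-n}$.

## References

[1] A. Barel, "Connectivity preservation and graph stretching in range-only swarm dispersion," arXiv:2609.28190, 2026.

[2] H. Ando, Y. Oasa, I. Suzuki, and M. Yamashita, "Distributed memoryless point convergence algorithm for mobile robots with limited visibility," *IEEE Trans. Robotics and Automation*, vol. 15, no. 5, pp. 818–828, 1999.

[3] R. Manor, A. Barel, and A. M. Bruckstein, "Local interactions for cohesive flexible swarms," arXiv:1903.09259, 2019.

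[4] O. Michail and P. G. Spirakis, "Connectivity preserving network transformers," arXiv:1512.02832, 2015.

[5] L. Ludwig and M. Gini, "Robotic swarm dispersion using wireless intensity signals," in *Distributed Autonomous Robotic Systems 7*, 2006.

[6] G. F. Lawler, M. Bramson, and D. Griffeath, "Internal diffusion limited aggregation," *Annals of Probability*, vol. 20, no. 4, pp. 2117–2140, 1992.

[7] C. Cooper, A. McDowell, T. Radzik, N. Rivera, and T. Shiraga, "Dispersion processes," arXiv:1712.03389, 2017.

[8] G. A. Di Luna, P. Flocchini, N. Santoro, and G. Viglietta, "TuringMobile: A Turing machine of oblivious mobile robots with limited visibility and its applications," in *Proc. DISC*, 2018.

[9] H. Kesten, "How long are the arms in DLA?" *J. Phys. A*, vol. 20, pp. L29–L33, 1987.
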